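# Le prix de la latence dans le placement de chaînes de fonctions de services

Claude

*Autonomous unpublished manuscript*

### The price of latency in service function chain placement

**Résumé.** Nous étudions le placement de coût minimum de chaînes ordonnées de fonctions lorsque chaque flot choisit sa route sous une borne de latence. Le réseau est non orienté et sans capacités, et les coûts dépendent du nœud et de la fonction. Nous établissons des compromis presque optimaux entre le coût et le dépassement des latences. Les bornes inférieures supposent que NP n'admet pas d'algorithmes probabilistes quasi polynomiaux.

**Mots-clefs :** Chaînes de fonctions de service, Latence, Approximation bicritère, Inapproximabilité

**Abstract.** We study minimum-cost placement of ordered function chains when each flow chooses its route under a latency budget. The network is undirected and uncapacitated, and costs depend on the node and the function. Let $N$ be the input size and $s$ the maximum chain length. For fixed $s\ge2$, cost ratio $O(\log N)$ is achievable if budgets may be exceeded by a factor $s$, while a factor $s-\varepsilon$ rules out ratio $2^{\log^{1-\varepsilon}N}$. For unbounded $s$, a fixed integer $h\ge1$ and fixed $\frac1{h+1}<\gamma<\frac1h$, a factor $O(s^\gamma\log N)$ allows cost ratio $O(\log^{2h-1}N)$. The exponent $2h-1$ is optimal, even on trees. The lower bounds assume that NP has no randomized quasi-polynomial algorithms. The one for fixed $s$ also uses the 4-to-1 games theorem of Fei, Minzer and Wang.

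## 1 Introduction

A service function chain lists the virtual functions that must process a flow, in the order in which they must act. Tomassilli, Giroire, Huin and Pérennes [1] showed that, once all routes are fixed, the cheapest deployment is the solution of a Set Cover instance. For chains of bounded length this gives a logarithmic approximation. In a software-defined network, however, the route is also a decision, and what the customer is promised is an end-to-end delay.

**The Problem.** We keep the cost model and the ordering constraints of [1], and replace the route of each demand by a latency budget. If each budget is the length of a unique shortest path, this is the problem of [1] on those paths. The *stretch* of a solution is the largest factor by which it exceeds a budget. We ask how well the cost can be approximated for a given stretch.

**Contributions.** Let $n$ be the number of nodes, $N$ the input size and $s$ the maximum chain length. Assuming that NP has no randomized quasi-polynomial algorithms, we obtain the following picture.

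| Chain length | Stretch | Cost ratio achieved | Cost ratio excluded |
|---|---|---|---|
| fixed $s\ge2$ | $s$ | $O(\log N)$ | |
| fixed $s\ge2$ | $s-\varepsilon$ | | $2^{\log^{1-\varepsilon}N}$, using [19] |
| unbounded | $O(s^\gamma\log n)$, with $\frac1{h+1}<\gamma<\frac1h$ fixed | $O(\log^{2h-1}N)$ | $\log^{2h-1-\varepsilon}N$ |
| unbounded | $\beta\in[2^{\log^\varepsilon N},N^{c}]$, with $c=c(\varepsilon)$ | $(\log N)^{O(\log N/\log\beta)}$ | $(\log N)^{\Omega(\log N/\log\beta)}$ |

The third line is the main result. As the permitted stretch decreases, the best cost ratio climbs a staircase $\log N,\ \log^3N,\ \log^5N,\dots$ Intuitively, a solution must be coordinated at $h$ distance scales, and each scale costs a Set Cover logarithm. Each of the $h-1$ interfaces between scales costs one more, because demands can divide their freedom of choice between the two scales in many ways.

**State of the art.** Cohen et al. [2] approximate function placement without ordering, and [1] adds ordering on fixed routes. The closest work with free routes is by Lukovszki, Rost and Schmid [3], who give a tight logarithmic approximation for *one* capacitated function under route-length constraints. Randomized rounding has been used for chain embedding under capacities [4]. Delay-constrained chains have been studied through integer programming [5] and for a single flow [6]. We know of no earlier guarantee for ordered chains that share installations under latency budgets.

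Our algorithms start from the cuts and layered networks of [1]. They use ball clustering [9], random partitions [8], correlated rounding by exponential clocks [10, 11] and top-down rounding in the spirit of [12]. Our reductions draw on partition systems [13], recursive constructions on trees [15], self-improving products [16] and subsampling to large girth [17]. The main new ingredient is the game of Section 4.2.

**Content.** Section 2 states the problem and the theorems. Section 3 gives the algorithms and Section 4 the lower bounds.

## 2 Problem Formulation

We call the following problem LATENCY-SFC.

**Input:** An undirected graph $G=(V,E)$ with positive link delays, defining a distance $\mathrm{dist}$. A set $\mathcal F$ of functions with costs $c(v,f)\ge0$. A set $\mathcal D$ of demands. Demand $d$ has endpoints $\mathrm{src}(d)$ and $\mathrm{dst}(d)$, a chain $r_1,\dots,r_{s(d)}\in\mathcal F$, and a positive budget $L_d\ge\mathrm{dist}(\mathrm{src}(d),\mathrm{dst}(d))$.

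**Output:** A placement $\Pi\subseteq V\times\mathcal F$ in which each demand $d$ has latency at most $L_d$. The *latency* of $d$ is the minimum of
$$\mathrm{dist}(\mathrm{src}(d),v_1)+\mathrm{dist}(v_1,v_2)+\dots+\mathrm{dist}(v_{s(d)},\mathrm{dst}(d))$$
over all sequences with $(v_j,r_j)\in\Pi$ for every $j$.

**Objective:** minimize $\sum_{(v,f)\in\Pi}c(v,f)$.

Let OPT be the optimum. An *$(\alpha,\beta)$-approximation* is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a placement of cost at most $\alpha\,\mathrm{OPT}$ with latencies at most $\beta L_d$. We write **(H)** for the assumption $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.

**Theorem 1.** *Fix $s\ge2$ and $\varepsilon\in(0,1)$, and consider chains of length at most $s$.*

*(a) There is an $(O(\log N),s)$-approximation.*

*(b) Under (H), there is no $(2^{\log^{1-\varepsilon}N},\,s-\varepsilon)$-approximation.*

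**Theorem 2.** *Fix an integer $h\ge1$ and $\frac1{h+1}<\gamma<\frac1h$. Let the chain length be unbounded.*

*(a) There is an $(O(\log^{2h-1}N),\,O(s^\gamma\log n))$-approximation.*

*(b) Under (H), there is no $(\log^{2h-1-\varepsilon}N,\ s^\gamma\log^CN)$-approximation for any constants $\varepsilon,C>0$, even on trees.*

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\beta=\beta(N)$ be computable in time polynomial in $N$, with $2^{\log^\varepsilon N}\le\beta\le N^c$. Let the chain length be unbounded.*

*(a) There is a $((\log N)^{O(\log N/\log\beta)},\beta)$-approximation.*

*(b) Under (H), there is no $((\log N)^{c\log N/\log\beta},\beta)$-approximation, even on trees.*

Theorem 1(b) relies on the recent preprint [19]; the other results do not. The algorithms allow a chain to repeat a function, while no chain of the hard instances does. The hard instances of Theorems 2 and 3 have chains of length $N^{\Omega(1)}$.

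## 3 Approximation Algorithms for LATENCY-SFC

### 3.1 A Greedy Algorithm

We prove Theorem 1(a). For a demand $d$, let $\mathrm{in}(v)=\mathrm{dist}(\mathrm{src}(d),v)$ and $\mathrm{out}(v)=\mathrm{dist}(v,\mathrm{dst}(d))$. Put $O_d=\{v:\mathrm{in}(v)+\mathrm{out}(v)\le L_d\}$. Any two nodes of $O_d$ are within distance $L_d$, by averaging the routes through the two endpoints.

We require $\Pi$ to hit $O_d\times\{r_j\}$ for every $j$. For every $t\in\mathrm{in}(O_d)$, we also require it to hit the following analogue of a proper cut of [1]:
$$\{(v,r_1):v\in O_d,\ \mathrm{in}(v)<t\}\ \cup\ \{(v,r_{s(d)}):v\in O_d,\ \mathrm{out}(v)\le L_d-t\}.$$
A feasible placement hits all these sets, since its route for $d$ lies in $O_d$ and has $\mathrm{in}(v_1)+\mathrm{out}(v_{s(d)})\le L_d$. So the greedy algorithm [7] finds a hitting set of cost $O(\log N)\,\mathrm{OPT}$.

Take the copy of $r_1$ in $O_d$ with the smallest value $t$ of $\mathrm{in}$. If $s(d)=1$, it serves $d$ within budget. Otherwise the cut for $t$ supplies a copy of $r_{s(d)}$ with $\mathrm{out}\le L_d-t$. With arbitrary copies in $O_d$ of the other functions, the latency is at most $L_d+(s-1)L_d$. ∎

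### 3.2 LP Rounding Approach

**Proposition 1.** *There is an absolute constant $C_0$ such that, for each fixed integer $p\ge1$ and each integer $1\le h\le\log N$, there is an approximation with*
$$\alpha=O\Big(C_0^h\big(1+\tfrac{\log N}{h}\big)^{2h-2}\log N\Big),\qquad \beta=O\big(h\,s^{(1+1/p)/(h+1)}\log n\big).$$

Theorem 2(a) follows by taking $p$ large. For Theorem 3(a), take $p=1$ and $h=\lceil4\log N/\log\beta\rceil$. The stretch is then $O(\sqrt\beta\log^2N)\le\beta$. We now prove the proposition.

**The relaxation.** The layered network of $d$ has $s(d)$ layers, each a copy of the ball $B(\mathrm{src}(d),L_d)$. Consecutive layers are completely joined, with lengths given by $\mathrm{dist}$. We ask for a unit flow from $\mathrm{src}(d)$ through the layers to $\mathrm{dst}(d)$, of total length at most $L_d$, sending at most $x(v,r_j)$ through node $v$ of layer $j$. We minimize $c(x)=\sum c(v,f)x(v,f)$.

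Decompose each flow into paths and discard those that use a capacity below $1/(2ns)$. At most half of the flow is lost. Renormalize the flows, set these capacities to zero and double the others. Now $c(x)\le2\,\mathrm{OPT}$, and every nonzero entry of $x$ is at least $1/(ns)$. Each demand has a random sequence $(v_j)$ in its ball whose marginals $\mu_j$ satisfy
$$\mu_j\le x(\cdot,r_j),\qquad \sum_j\ell_j\le2L_d,\quad\text{where }\ell_j=\mathbb E\,\mathrm{dist}(v_j,v_{j+1}).$$

**The base placement.** Let $\rho(v,f)$ be the least radius for which the ball around $v$ has $x(\cdot,f)$-mass at least 1, or $\infty$ if there is none. For each $f$, scan the balls of finite radius in increasing order of radius. Keep a ball if it is disjoint from those already kept, and install $f$ at its cheapest node. This costs at most $c(x)$ and leaves a copy of $f$ within $3\rho(v,f)$ of every $v$.

**Budget classes.** Let $\sigma\ge2$ be the least integer with $\sigma^{p(h+1)}\ge s$, and put $R=\sigma^p$. Round each budget up to an integer power $L$ of $\sigma$. For each resulting class, let $\Delta_i=L/R^i$. Define $x^L(v,f)=x(v,f)$ if $\Delta_h<\rho(v,f)\le2L$, and $x^L(v,f)=0$ otherwise. A pair $(v,f)$ contributes to at most $ph+1$ classes, so
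$$\sum_Lc(x^L)\le(ph+1)\,c(x).\tag{1}$$

**A trial.** For any $\Delta$, one can sample a partition of an $n$-point metric into clusters of diameter at most $\Delta$ that separates $u$ and $v$ with probability $O(\log n)\,\mathrm{dist}(u,v)/\Delta$ [8]. Taking common refinements gives nested partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_h$. For $i\ge1$, the clusters of $\mathcal P_i$ have diameter at most $\Delta_i$, and the separation probability is at most $\lambda\,\mathrm{dist}(u,v)/\Delta_i$, where $1\le\lambda=O(\log n)$.

Give each cluster $C$ of each level $i\ge1$ an independent exponential clock $\theta_C$ of mean 1. For $C\in\mathcal P_h$, let $\theta^*_C$ be the product of the $h$ clocks of $C$ and its ancestors. The trial installs $f$ at the node of $C$ where it is cheapest whenever
$$\theta^*_C\le A\,x^L(C,f),\qquad\text{where } A=8\big(2+4\ln(8s)/h\big)^{h-1}.$$
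The algorithm returns the base placement together with $O(\log N)$ independent trials for each class.

**Cost.** An exponential variable of mean 1 stochastically dominates a uniform variable on $[0,1]$. For $1/(ns)\le y\le1$ and $t=1+\ln(ns)/h$, this gives
$$\Pr[\theta^*_C\le y]\le y\sum_{r<h}\frac{\ln^r(1/y)}{r!}\le y\,t^{h-1}e^{\ln(ns)/t}\le y\,e^ht^{h-1}.$$
The final bound is trivial for $y>1$. A trial therefore has expected cost at most $Ae^ht^{h-1}c(x^L)$. With (1) and Markov's inequality, the claimed cost ratio holds with probability $0.9$.

**Latency.** Given a distribution $\mu$ on $V$, put $C_0(\mu)=V$. Let $C_i(\mu)$ be the child $C$ of $C_{i-1}(\mu)$ minimizing $\theta_C/\mu(C)$. Let $\xi_i(\mu)$ be this minimum multiplied by $\mu(C_{i-1}(\mu))$.

**Lemma 1.** *Fix the partitions.*

*(i) $C_i(\mu)=C$ with probability $\mu(C)$. The $\xi_i(\mu)$ are independent exponentials of mean 1, and $\theta^*_{C_h(\mu)}=\mu(C_h(\mu))\prod_i\xi_i(\mu)$.*

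*(ii) The choices of $\mu$ and $\nu$ first differ at level $i$ with probability at most $2\sum_{C\in\mathcal P_i}|\mu(C)-\nu(C)|$.*

*Proof.* Part (i) is the standard property of exponential races, applied level by level. The product telescopes.

For (ii), two races with the same clocks and probability vectors $a,b$ have the same winner with probability
$$\sum_{k:\,a_kb_k>0}\frac1{\sum_l\max(a_l/a_k,\,b_l/b_k)}\ \ge\ \frac{\sum_k\min(a_k,b_k)}{\sum_l\max(a_l,b_l)}\ \ge\ 1-\|a-b\|_1 .$$
Both distributions reach $C\in\mathcal P_{i-1}$ with probability at most $\min(\mu(C),\nu(C))$. Summing over the children $C'$ of $C$,
$$\min(\mu(C),\nu(C))\sum_{C'}\Big|\frac{\mu(C')}{\mu(C)}-\frac{\nu(C')}{\nu(C)}\Big|\le2\sum_{C'}|\mu(C')-\nu(C')|.$$
Now sum over $C$. ∎

Consider a demand of class $L$, and choose $w_j\in C_h(\mu_j)$ in the support of $\mu_j$. We record two facts.

First, *if $\prod_i\xi_i(\mu_j)\le A$, then $r_j$ is installed within $4\Delta_h$ of $w_j$.* Let $C=C_h(\mu_j)$. If some node of $C$ has $\rho(\cdot,r_j)\le\Delta_h$, the base placement suffices. Otherwise $\mu_j(C)\le x^L(C,r_j)$, because $\rho(\cdot,r_j)\le2L$ on the support of $\mu_j$. By Lemma 1(i), the trial then installs $r_j$ in $C$.

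Second, by Lemma 1(ii) and the separation bound, the choices of $\mu_j$ and $\mu_{j+1}$ first differ at level $i$ with probability at most $4\lambda\ell_j/\Delta_i$. In that case $\mathrm{dist}(w_j,w_{j+1})\le2R\Delta_i$. Hence
$$\mathbb E\,\mathrm{dist}(w_j,w_{j+1})\le\Delta_h+8hR\lambda\ell_j.\tag{2}$$

Cut the chain greedily into at most $1+32\lambda R$ segments, so that the $\ell_j$ inside each segment sum to at most $\Delta_1/(16\lambda)$. Fix a segment. In a trial, each of the following four events has probability at most $1/8$.

1. The quantities $m(C)=\min_j\mu_j(C)$, with $j$ in the segment and $C\in\mathcal P_1$, sum to less than $1/2$. Indeed, the flow that changes cluster within the segment has expected mass at most $1/16$.
2. Event 1 does not occur, but $\xi_1(\mu_j)>8$ for some $j$ in the segment. Indeed, all these values are at most $\min_C\theta_C/m(C)$, an exponential of rate at least $1/2$.
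3. Some $j$ has $\sum_{i\ge2}\xi_i(\mu_j)>2(h-1)+2\ln(8s)$. This follows from $\mathbb E\,e^{\xi_i/2}=2$ and a union bound.
4. The sum of $\mathrm{dist}(w_j,w_{j+1})$ inside the segment exceeds eight times the sum of the bounds (2).

If none occurs, the AM–GM inequality gives $\prod_i\xi_i(\mu_j)\le A$ throughout the segment. With probability $0.9$, every segment of every demand has such a trial.

Route each segment according to its own trial. Each function adds a detour of at most $8\Delta_h$. Each junction, including those with the endpoints, adds at most $2L$. Since $s\Delta_h\le RL$, the latency is $O(hR\lambda L)=O(h\sigma R\lambda L_d)$. Finally, $\sigma R\le2^{p+1}s^{(1+1/p)/(h+1)}$. This proves Proposition 1. ∎

## 4 Hardness Results

A Label Cover instance is a bipartite multigraph $(U,Z,\mathcal E)$ with alphabets $\Sigma$ for $U$ and $\Sigma'$ for $Z$, and a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling $\psi$ satisfies $e=(u,z)$ if $\pi_e(\psi(u))=\psi(z)$. The value is the largest fraction of edges that a labeling satisfies.

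We use the following standard result [13, 14]. From a 3SAT formula of size $n_0$ and an integer $t$, one can build in time $n_0^{O(t)}$ a biregular instance whose value is 1 if the formula is satisfiable and at most $2^{-t}$ otherwise.

### 4.1 From Games to Trees

**Definition 1.** A *game of depth $H$* has finite move sets $X_1,\dots,X_H$. The elements of $X=\prod_jX_j$ are *plays*. In round $j$ a referee draws a question, whose distribution depends only on the earlier questions, and the player then chooses a move in $X_j$. The full question sequence $\omega$ determines a set $W(\omega)\subseteq X$ of legal plays.

For $P\subseteq X$, let $\mathrm{val}(P)$ be the largest probability with which the player can produce a play in $P\cap W(\omega)$. The game is *$K$-complete* if some $P$ with $|P|\le K$ has value 1. It is *$(K',\eta)$-sound* if $\mathrm{val}(P)\le1-\eta$ whenever $|P|<K'$.

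The *product* of two games plays one after the other with independent questions. A play is legal if both parts are legal.

**Lemma 2.** *The product of a $K_1$-complete and a $K_2$-complete game is $K_1K_2$-complete. The product of a $(K_1,\eta_1)$-sound and a $(K_2,\eta_2)$-sound game is $(K_1K_2,\eta_1\eta_2)$-sound.*

*Proof.* Completeness is immediate. If $|P|<K_1K_2$, then fewer than $K_1$ plays of the first game have at least $K_2$ extensions in $P$. With probability at least $\eta_1$, the first play is illegal or is not one of these. The player then loses with conditional probability at least $\eta_2$. ∎

**Lemma 3.** *Given a game of depth $H$, and numbers $\beta,K'\ge1$ and $\eta\in(0,1)$, one can randomly construct an instance on a tree and an integer $Y$ such that:*

*(i) if the game is $K$-complete, then $\mathrm{OPT}\le YK$;*

*(ii) if it is $(K',\eta)$-sound, then with probability $0.9$ every placement of stretch at most $\beta$ costs at least $YK'/2$.*

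*For some $R=O(\beta H^4\eta^{-3}\log|X|)$, the chains have length $O(R^H\log(|X|R^H))$. The construction takes $(|X|R^H)^{O(1)}$ steps, counting a question draw or a legality test as one step.*

*Proof.* Put
$$Q=\Big\lceil\frac{4\beta H^2}\eta\Big\rceil,\quad m=\Big\lceil\frac{2H^2\ln|X|}{\eta^2}\Big\rceil,\quad R=Qm,\quad q=\Big\lceil\log_2\frac{8|X|R^H}\eta\Big\rceil,\quad Y=qR^H.$$
The network is the tree of prefixes of plays. Links from depth $j-1$ to depth $j$ have delay $R^{H-j}$. Functions $f_1,\dots,f_Y$ cost 1 at every leaf. Every cost not otherwise specified is $YK'$.

We draw $\lceil16Y|X|/\eta\rceil$ independent demands, each from the root to the root with budget $L=2HR^{H-1}$. To draw one, sample a *question tree*. Its top node is a first question. Each node $\tau$, a sequence of $j<H$ questions, has $m$ children obtained by independent draws of the next question. For a node $\tau$ with $j$ questions, define:

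- its *$j$-window*, which is the concatenation of the blocks of its children if $j<H$, and consists of $q$ ordinary slots and one marker slot if $j=H$;
- its *$j$-block*, which is $Q$ consecutive copies of its window.

The chain is the block of the top node. It contains $R^{j-1}$ $j$-blocks and $QR^{j-1}$ $j$-windows. Fill the ordinary slots with distinct functions among $f_1,\dots,f_Y$, uniformly at random. Fill each marker slot of $\tau$ with a new function, which costs 0 at the leaves in $W(\tau)$.

*Proof of (i).* Install every $f_y$ on a set $P$ of value 1, and every marker wherever it is free. At the start of each $j$-block, descend the link chosen by the winning strategy. Climb back at the end of the block. The latency is $\sum_j2R^{j-1}R^{H-j}=L$.

*Proof of (ii).* A placement of cost below $YK'/2$ puts each $f_y$ on a set $P_y$ of leaves and uses markers only where they are free. Fix the sets $P_y$, and let $P$ be the set of leaves lying in at least half of them. Then $|P|<K'$. We show that a random demand has latency above $\beta L$ with probability at least $\eta/8$. A union bound over the $2^{Y|X|}$ choices of $(P_y)$ then proves (ii).

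Let $\tau$ have $j$ questions and let $w$ be a prefix of length $j$. For $j=H$, put $g(\tau,w)=\hat g(\tau,w)=\mathbf 1[w\in P\cap W(\tau)]$. For $j<H$, put
$$g(\tau,w)=\mathbb E_{\tau'}\max_xg(\tau',wx),\qquad \hat g(\tau,w)=\frac1m\sum_{\tau'\text{ child of }\tau}\max_x\hat g(\tau',wx),$$
where the expectation is over a fresh next question. Thus $\mathrm{val}(P)=\mathbb E\max_xg(\mathrm{top},x)$. Let $\hat v=\max_x\hat g(\mathrm{top},x)$.

By Hoeffding's lemma, the expected maximum of $|X|$ centered averages, each of $m$ independent $[0,1]$-valued variables, is at most $\sqrt{\ln|X|/(2m)}\le\eta/(2H)$. So $\mathbb E\max_w(\hat g(\tau,w)-g(\tau,w))$ grows by at most $\eta/(2H)$ per level. Hence $\mathbb E\hat v\le1-\eta/2$, and $\hat v<1-\eta/4$ with probability at least $\eta/4$.

The probability that the $q$ ordinary functions of some $H$-window are all installed at a common leaf outside $P$ is at most $|X|R^H2^{-q}\le\eta/8$. So with probability at least $\eta/8$, this does not happen and $\hat v<1-\eta/4$. Suppose that the demand nevertheless has a route of length at most $\beta L$.

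Call a $j$-window *broken* if the leaves serving it do not share their first $j$ moves. The route spends at least $2R^{H-j}$ inside such a window. The fraction of broken $j$-windows is therefore at most $\beta H/Q\le\eta/(4H)$. Call an $H$-window *clean* if it is unbroken and lies in no broken window. At least a fraction $1-\eta/4$ of the $H$-windows are clean.

In an unbroken $j$-window of $\tau$ with common prefix $w$, the fraction of clean $H$-windows is at most $\hat g(\tau,w)$. For $j=H$, this holds because the leaf $w$ hosts the marker and all $q$ ordinary functions, so $w\in P\cap W(\tau)$. For $j<H$, it follows by induction, since each subwindow is broken or has a common prefix $wx$. Hence $\hat v\ge1-\eta/4$, a contradiction. ∎

### 4.2 A Game with Gap $T^{2h-1}$

**Proposition 2.** *Fix $h\ge2$. From a formula of size $n_0$ and a sufficiently large integer $T$, one can build a game of depth $h$ and a number $K$. The construction time, the time to draw questions and test legality, and $|X|$ are all $n_0^{O(T)}$. If the formula is satisfiable, the game is $K$-complete. Otherwise it is both*

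*(a) $\big(2^{-h-1}T^{2h-1}K,\ \frac14e^{-7hT}\big)$-sound, and*

*(b) $\big(T^{(h-1)/2}K,\ 1-3^hT^{-(h-1)/4}\big)$-sound.*

**The game.** Start from Label Cover with soundness $\delta=2^{-O(T)}$, to be fixed below. Let $M=2^{2T+2}$, $M_1=\dots=M_{h-1}=M$ and $M_h=1$. The move sets are $X_j=U\times\Sigma\times[M_j]$. The referee makes the following uniform choices.

- A *profile* $\mathbf k=(k_1,\dots,k_{h-1})\in\{2^{T+1},2^{T+2},\dots,2^{2T}\}^{h-1}$. We set $k_0=k_h=1$.
- Independent edges $e_j=(u_j,z_j)$, for $1\le j\le h$.
- Independent subsets $I_j\subseteq[M_j]$ of size $k_j$, and independent maps $\varphi_j:\Sigma'\to I_j$ for $j<h$.

The profile is revealed in round 1. Round $j$ reveals $e_j$ and $I_j$ and, if $j<h$, also $\varphi_j$ and $z_{j+1}$. A play is legal if each move has the form $(u_j,a_j,i_j)$ with $i_j\in I_j$ and
$$\varphi_{j-1}(\pi_{e_j}(a_j))=i_{j-1}\qquad\text{for }j\ge2.$$

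Put $K=|U|^hM^{h-1}$. Given a perfect labeling $\psi$, let $P$ consist of the $K$ plays whose moves all have the form $(u,\psi(u),i)$. The player wins by choosing $a_j=\psi(u_j)$, $i_j=\varphi_j(\psi(z_{j+1}))$ for $j<h$, and $i_h=1$. This proves completeness. From now on, the Label Cover value is at most $\delta$.

**The ideal game.** We compare the game with one in which the player cannot influence the labels allowed in the next round. Fix $P$. For $\mathbf u=(u_1,\dots,u_h)$, the *slice* $P_{\mathbf u}$ is the set of sequences $((a_j,i_j))_j$ with $((u_j,a_j,i_j))_j\in P$. By regularity,
$$\mathbb E|P_{\mathbf u}|=M^{h-1}|P|/K.\tag{3}$$

Fix $\mathbf k$ and $\mathbf e=(e_1,\dots,e_h)$. For a sequence $w$ of $h$ pairs $(a,i)$, let $y(w)=\mathbf 1[w\in P_{\mathbf u}]$. For $w$ of length $j-1<h$ and $J\subseteq\Sigma'$, let
$$y(w,J)=\mathbb E_{I_j}\max\{y(w(a,i)):\pi_{e_j}(a)\in J,\ i\in I_j\},\qquad y(w)=\mathbb E_J\,y(w,J).$$
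Here $J$ contains each label independently with probability $1/k_{j-1}$, and $\max\emptyset=0$. The pairs $(a,i)$ in the maximum are called *available*. The empty sequence is written $\varnothing$.

**Lemma 4.** *For every $\ell\ge1$,*
$$\mathrm{val}(P)\le\mathbb E_{\mathbf k,\mathbf e}\,y(\varnothing)+\mathbb E|P_{\mathbf u}|/\ell+h\sqrt{\ell^3\delta}.$$

*Proof.* Empty every slice with more than $\ell$ elements. This lowers $\mathrm{val}(P)$ by at most $\mathbb E|P_{\mathbf u}|/\ell$ and does not increase $y$. Fix the profile and a deterministic strategy.

Let $w_j$ be the sequence of pairs played in the first $j$ rounds. Let $G_j$ be the event that these moves meet their legality conditions, and put $\Psi_j=\mathbb E[\mathbf 1_{G_j}y(w_j)]$. Then $\Psi_0=\mathbb E\,y(\varnothing)$, and $\Psi_h$ is the winning probability.

Put $J_0=\Sigma'$ and $J_j=\varphi_j^{-1}(i_j)$. The set $I_{j+1}$ is independent of $\mathbf e$ and of the first $j$ rounds, so
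$$\Psi_{j+1}\le\mathbb E[\mathbf 1_{G_j}\,y(w_j,J_j)].\tag{4}$$
In particular, $\Psi_1\le\Psi_0$.

Let $1\le j<h$. For $w$ of length $j$, let $\bar y(w,J)$ and $\bar y(w)$ be the expectations of $y(w,J)$ and $y(w)$ given the first $j$ questions. Besides the profile, they depend on these questions only through $u_1,\dots,u_j,z_{j+1}$. By (4),
$$\Psi_{j+1}-\Psi_j\le\mathbb E\big[\mathbf 1_{G_j}\big(\bar y(w_j,J_j)-\bar y(w_j)\big)\big].$$
Bound the square of the integrand by the sum of the corresponding squares over all $w$ whose last index $i$ lies in $I_j$. For each such $i$, the set $\varphi_j^{-1}(i)$ has the distribution of $J$. The Cauchy–Schwarz inequality gives
$$\Psi_{j+1}-\Psi_j\le\Big(\mathbb E\sum_w\mathrm{Var}_J\,\bar y(w,J)\Big)^{1/2}.\tag{5}$$

Let $\mathbf e,\mathbf e'$ be two independent continuations of $u_1,\dots,u_j,z_{j+1}$. The variance in (5) is the expectation of $\mathrm{Cov}_J(y_{\mathbf e}(w,J),y_{\mathbf e'}(w,J))$. Let $\Lambda(\mathbf e)$ be the set of labels $\pi_{e_{j+1}}(a_{j+1})$ arising from elements of the slice of $\mathbf e$.

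The function $y_{\mathbf e}(w,\cdot)$ depends only on $J\cap\Lambda(\mathbf e)$. It is identically zero for all but at most $\ell$ prefixes $w$. So the expectation in (5) is at most $\ell\Pr[\Lambda(\mathbf e)\cap\Lambda(\mathbf e')\ne\emptyset]$.

To bound this probability, fix $u_1,\dots,u_j$ and define a random labeling. For each $u\in U$, set $u_{j+1}=u$, draw $u_{j+2},\dots,u_h$, and label $u$ by the entry $a_{j+1}$ of a random element of the slice. For each $z\in Z$, draw a continuation $\mathbf e'$ with $z_{j+1}=z$, and label $z$ by a random element of $\Lambda(\mathbf e')$. Use an arbitrary label when the set is empty.

This labeling satisfies a random edge with probability at least $\ell^{-2}\Pr[\Lambda(\mathbf e)\cap\Lambda(\mathbf e')\ne\emptyset]$. The intersection probability is therefore at most $\ell^2\delta$, and (5) is at most $\sqrt{\ell^3\delta}$. Sum over $j$. ∎

**Lemma 5.** *Fix $\mathbf e$ and let $S=P_{\mathbf u}$.*

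*(a) At most $(2/T)^h|S|/M^{h-1}$ profiles have $y(\varnothing)>1-e^{-7hT}$.*

*(b) $\sum_{\mathbf k}y(\varnothing)^2\le8^h|S|/M^{h-1}$.*

*Proof.* In round $j$, each pair is available with probability $1/m_j$, where $m_j=k_{j-1}M_j/k_j$. We have $\prod_jm_j=M^{h-1}$. For fixed $k_j$, different values of $k_{j-1}$ give different powers of two $m_j\ge1$.

Both parts use one counting principle. Let $F(w)\ge0$ depend only on $w$ and $k_{|w|},\dots,k_h$, with $F(w)=\mathbf 1[w\in S]$ when $|w|=h$. Suppose that for each $w$ of length $j-1$ and each fixed $k_j,\dots,k_h$,
$$\sum_{k_{j-1}}m_jF(w)\le\kappa\sum_{(a,i)}F(w(a,i)).\tag{6}$$
Put $\Phi_j=\sum_{|w|=j}\sum_{k_j,\dots,k_h}F(w)\prod_{r>j}m_r$. Then $\Phi_{j-1}\le\kappa\Phi_j$ and $\Phi_h=|S|$. Hence
$$M^{h-1}\sum_{\mathbf k}F(\varnothing)\le\kappa^h|S|.\tag{7}$$

(a) Call a full sequence *good* if it lies in $S$. Call $w$ of length $j-1$ good if at least $Tm_j$ of its extensions $w(a,i)$ are good. The powers of two not exceeding a number sum to at most twice that number. So the indicator of goodness satisfies (6) with $\kappa=2/T$.

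We claim that if $w$ is not good, then with probability at least $e^{-7T}$ no good extension is available.

If $j=h$, the set $J$ must avoid fewer than $Tk_{h-1}$ labels. This has probability at least $(1-1/k_{h-1})^{Tk_{h-1}}\ge4^{-T}$.

If $j<h$, then by Markov's inequality, with probability at least $1/2$ at most $2TM/k_j\le M/2$ good extensions have $\pi_{e_j}(a)\in J$. Since $k_j\le M/4$, the set $I_j$ avoids their indices with probability at least $(1-\frac{8T}{3k_j})^{k_j}\ge e^{-16T/3}$. This proves the claim.

By induction, a sequence $w$ that is not good has $y(w)\le1-e^{-7T(h-|w|)}$. Now (7) gives (a).

(b) Sort the values of the extensions of $w$ as $y_1\ge y_2\ge\cdots$, padded with zeros. Let $A_m$ be the average of the first $m$. Each extension is the best available one with probability at most $1/m_j$, so $y(w)\le A_{m_j}$. Since $A_m$ is nonincreasing, Hardy's inequality gives
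$$\sum_{m\text{ a power of }2}mA_m^2\le2\sum_{m\ge1}A_m^2\le8\sum_ry_r^2 .$$
So $F=y^2$ satisfies (6) with $\kappa=8$, and (7) gives (b). ∎

*Proof of Proposition 2.* Let $\eta=\frac14e^{-7hT}$ and $\ell=2T^{2h}M^{h-1}/\eta$. Choose $\delta=2^{-O(T)}$ with $h\sqrt{\ell^3\delta}\le\eta/2$. By (3) and Lemma 4, every $P$ with $|P|\le T^{2h}K$ has $\mathrm{val}(P)\le\mathbb E\,y(\varnothing)+\eta$. Recall that there are $T^{h-1}$ profiles.

If $|P|<2^{-h-1}T^{2h-1}K$, then (3) and Lemma 5(a) show that $y(\varnothing)\le1-4\eta$ with probability at least $1/2$. Hence $\mathrm{val}(P)\le1-\eta$.

If $|P|<T^{(h-1)/2}K$, then Lemma 5(b) and Cauchy–Schwarz give $\mathrm{val}(P)\le8^{h/2}T^{-(h-1)/4}+\eta\le3^hT^{-(h-1)/4}$. ∎

### 4.3 Long Chains

The cost and stretch of a placement can be checked in polynomial time. So an approximation with stretch at most $\beta$ and cost ratio below $K'/(2K)$ distinguishes the two cases of Lemma 3.

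*Proof of Theorem 2(b).* Let $h\ge2$. Take $T=\lceil\log n_0\rceil^D$ for a large constant $D$, and $\beta=n_0^T$. Apply Lemma 3 to Proposition 2(a). Then
$$R\le\beta\,2^{O(T)}=\beta^{1+o(1)},\qquad s\le\beta^{h+o(1)},\qquad\log N=O(T^{1+1/D}).$$
Since $\gamma h<1$, we have $s^\gamma\log^CN\le\beta$ for large $n_0$. The cost gap is $2^{-h-2}T^{2h-1}$, which exceeds $\log^{2h-1-\varepsilon}N$ when $D$ is large. The reduction runs in quasi-polynomial time, so such an approximation contradicts (H).

Let $h=1$. By [13], 3SAT reduces in quasi-polynomial time to distinguishing Set Cover instances of size $n_1$ with optimum at most $K$ from those with optimum at least $K'=\Omega(K\log n_1)$. Use the one-round game whose question is a random element and whose legal moves are the sets containing it. It is $K$-complete or $(K',1/n_1)$-sound. Apply Lemma 3 with $\beta=n_1^D$, where $\gamma(D+5)<D$. Then $s=O(n_1^{D+5})$, $N=n_1^{O(1)}$, and the gap is $\Omega(\log N)$. ∎

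*Proof of Theorem 3(b).* Set the target size $N$ by $\log N=\lceil\log n_0\rceil^{\lceil2/\varepsilon\rceil}$. Let $\beta=\beta(N)$ and $T=\lceil\sqrt{\log\beta}\rceil$. Then $T\log n_0=O(\log\beta)$ and $T\ge\log^{\varepsilon/2}N$.

Fix $h\ge1+16/\varepsilon$. The game of Proposition 2 has $\beta^{O(1)}$ plays. By part (b), it is $K$-complete or $(K\log^4N,\,1-1/\log N)$-sound, for large $N$.

Take the product of $t=\lfloor c\log N/\log\beta\rfloor\ge1$ copies. By Lemma 2, it is $K^t$-complete or $(K^t\log^{4t}N,\frac12)$-sound. Lemma 3 applies with $H=ht$ and $R\le\beta^2$. It gives an instance of size $\beta^{O(t)}$, which is at most $N$ if $c$ is small. Pad the instance to size $N$. The cost gap is $\frac12\log^{4t}N>(\log N)^{c\log N/\log\beta}$. ∎

### 4.4 Short Chains

We prove Theorem 1(b) using two results.

- For each $\rho>0$, it is NP-hard to distinguish value 1 from value at most $\rho$ for Label Cover with constant alphabets in which every $\pi_e$ is exactly 4-to-1 [19, Theorem 1.6].
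- The $t$-fold parallel repetition of an instance of value at most $\rho$ has value at most $(4\rho)^{t/4}$ [18, Corollary 1.3].

With $\rho=2^{-14}$, we obtain instances of size $n_0^{O(t)}$ whose maps are $\kappa$-to-1 for $\kappa=4^t$, and whose value is 1 or at most $\delta=8^{-t}$. Numbering the preimages of each label turns $\pi_e$ into a perfect matching between $\Sigma$ and $\Sigma'\times[\kappa]$.

**Construction.** Put $D=\lceil s^2/\varepsilon\rceil$, $\Gamma=2^{t/2}/(8s^2)$, $n_1=(|U|+|Z|)|\Sigma|$ and $Y=(16s^2n_1^2)^{2D}$. Make $Y$ clones of each Label Cover vertex. Each clone $y$ has a function $f_y$ and a *cloud* of network nodes. The cloud is indexed by $\Sigma$ for clones of $U$, and by $\Sigma'\times[\kappa]$ for clones of $Z$.

Let $\omega(y)$ be the fraction of edges incident with the vertex that $y$ clones. On its own cloud, $f_y$ costs $\omega(y)/Y$ for clones of $U$ and $\omega(y)/(\kappa Y)$ for clones of $Z$. Elsewhere it costs $\Gamma$.

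Draw $m=16Yn_1$ independent demands. Each picks a random edge $e=(u,z)$ and independent random clones $y_1,\dots,y_s$ of $u,z,u,z,\dots$ in turn. Its chain is $f_{y_1},\dots,f_{y_s}$.

Consider the incidence multigraph between demands and clones. The expected number of cycles through exactly $r$ demands is at most $(Yn_1)^r(ms^2/Y^2)^r=(16s^2n_1^2)^r$. Delete one demand from each cycle with $r\le2D$. By Markov's inequality, fewer than $m/4$ demands are deleted with probability $1-o(1)$.

For each remaining demand, join the clouds of $y_j$ and $y_{j+1}$ by the matching of $e$, with unit delays. Add a hub joined to all nodes of its $s$ clouds with delay $D$. The demand starts and ends at this hub and has budget $2D+s-1$.

**Completeness.** Given a perfect labeling $\psi$, install $f_y$ at the node $\psi(u)$ for a clone of $u$, and at all nodes $(\psi(z),i)$ for a clone of $z$. The cost is 2, and following the matchings meets every budget.

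**Soundness.** Fix a placement of cost below $\Gamma$. It puts each function only on its own cloud. Call a demand *bad* if, for every $j$, no copy of $f_{y_j}$ is matched under $e$ to a copy of $f_{y_{j+1}}$.

Consider a random demand. By Markov's inequality, with probability at least $3/4$ each of its clones of $u$ has at most $4s\Gamma$ copies and each of its clones of $z$ has at most $4s\Gamma\kappa$. For a given $j$, the probability that these bounds hold and some pair is matched is at most $(4s\Gamma)^2\kappa\delta=1/(4s^2)$. To see this, label each vertex by a random installed node of a random clone.

So a random demand is bad with probability at least $1/2$. By Hoeffding's inequality, fewer than $m/4$ demands are bad with probability at most $e^{-2Yn_1}$. There are at most $2^{Yn_1}$ placements to consider. With probability $1-o(1)$, each of them therefore has a bad demand that survives the deletions.

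For a surviving demand, unmatched nodes in the clouds of $y_j$ and $y_{j+1}$ are at distance at least $2D$. Indeed, a shorter path avoids all hubs. It uses the matchings of at most $2D$ demands, counting the given one, and these matchings form a forest on the clones. The path projects to a walk in this forest, which reduces to the edge $y_jy_{j+1}$ by cancelling immediate reversals. A reversal along a matching returns to the same node, so the two endpoints are matched.

A surviving bad demand thus has latency at least $2D+(s-1)2D>(s-\varepsilon)(2D+s-1)$. The cost gap is $\Gamma/2=2^{\Omega(t)}$, and $N=n_0^{O(t)}$. Taking $t$ to be a large power of $\log n_0$ makes the gap exceed $2^{\log^{1-\varepsilon}N}$. ∎

## 5 Conclusion

When routes are chosen under latency budgets, the approximability of chain placement is governed by the stretch. Under (H), and using [19], stretch $s$ is the exact threshold for a logarithmic cost ratio with chains of fixed length $s\ge2$. For unbounded chains and stretch $O(s^\gamma\log n)$ with $\gamma\in(0,1)$, the optimal exponent of $\log N$ under (H) is $2\lfloor1/\gamma\rfloor-1$ whenever $1/\gamma$ is not an integer. We leave open the boundary values $\gamma=1/h$, the extent to which the factor $\log n$ in the stretch is needed, and the effect of capacities.
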